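# One proximal step per iteration for solving Lipschitz-type equilibrium problems in 2-uniformly convex and uniformly smooth Banach spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Hieu, Muu, Quy and Duong gave a weak convergence theorem for pseudomonotone equilibrium problems with Lipschitz-type constant $L$ in a 2-uniformly convex and uniformly smooth Banach space with convexity constant $\alpha$. Their method solves two convex programs per iteration, with stepsizes below $(\sqrt2-1)\alpha/L$. Under weaker hypotheses, we prove that an anchored golden-ratio-type method with one program per iteration converges strongly for every averaging parameter $\theta\in(1,2]$ and every constant stepsize
$$\lambda<\frac{\theta(3-\theta)}{2}\,\frac{\alpha}{L}.$$
This bound reaches $9\alpha/(8L)$. In place of pseudomonotonicity, we assume only that every solution also solves the dual problem. In this larger class the constant is sharp for each $\theta$, already in Euclidean $\mathbb R^3$. For the unanchored method, monotone examples in suitably normed spaces show that the constant is sharp at $\theta=2$ and that no positive constant works for $\theta>2$. A strongly convergent version needing neither $L$ nor $\alpha$ is also given.

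**Keywords** Equilibrium problem · Golden ratio algorithm · Lipschitz-type condition · Strong convergence · Sharp stepsize

**Mathematics Subject Classification** 90C33 · 47J20 · 47J25

## 1 Introduction

This paper studies the cost per iteration and the admissible stepsizes of proximal methods for equilibrium problems in a real Banach space $E$. Given a nonempty closed convex set $C\subset E$ and a bifunction $f:C\times C\to\mathbb R$ vanishing on the diagonal, the *equilibrium problem* [2] is:
$$\text{Find } x^*\in C \text{ such that } f(x^*,y)\ge 0\ \text{ for all } y\in C. \tag{EP}$$
We write $EP(f,C)$ for its solution set. Variational inequalities (VIs) correspond to $f(x,y)=\langle y-x,Fx\rangle$.

Methods without linesearch usually rely on Mastroeni's condition [16],
$$f(x,z)-f(x,y)-f(y,z)\le c_1\|x-y\|^2+c_2\|y-z\|^2\quad \forall x,y,z\in C, \tag{MLC}$$
or on the condition
$$f(x,z)-f(x,y)-f(y,z)\le L\|x-y\|\,\|y-z\|\quad \forall x,y,z\in C, \tag{LC}$$
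which implies (MLC) with $c_1=c_2=L/2$. The extragradient method [4, 18] solves two programs per iteration, and its Euclidean stepsize bound under (LC) is $1/L$. Strongly convergent extragradient methods in Banach spaces can be found in [8, 11].

Following Popov [17], Hieu, Muu, Quy and Duong [7] used the same function $f(y_n,\cdot)$ in both programs:
$$x_{n+1}=\operatorname{prox}^\phi_{\lambda_nf(y_n,\cdot)}(x_n),\qquad y_{n+1}=\operatorname{prox}^\phi_{\lambda_{n+1}f(y_n,\cdot)}(x_{n+1}). \tag{PM}$$
The notation is recalled in Sect. 2. Their main result [7, Theorem 3.1] asserts weak convergence under Condition A below, provided that $0<\inf\lambda_n\le\sup\lambda_n<(\sqrt2-1)\alpha/L$. They ask how strong convergence can be obtained without further assumptions. For Euclidean monotone VIs, Popov's method admits stepsizes below $1/(2L)$ [10]. The same bound is sharp for the related reflected splitting of monotone inclusions [15, 19].

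Malitsky's golden ratio algorithm [14] needs only one program. In our setting it reads
$$y_{n+1}=\operatorname{prox}^\phi_{\lambda f(y_n,\cdot)}(x_n),\qquad Jx_{n+1}=\frac{Jx_n+(\theta-1)Jy_{n+1}}{\theta}. \tag{GR}$$
For $\theta=\varphi=(1+\sqrt5)/2$, the stepsize bound in [14] is $\varphi/(2L)\approx0.809/L$. Vinh [21] carried this bound over to equilibrium problems in Hilbert spaces (see also [9]), and Tam and Uteda [20] to VIs with Bregman distances. Alacaoglu, Böhm and Malitsky [1] reached $\theta=2$ and the bound $1/L$ for Euclidean monotone VIs. These works are the closest to ours.

We analyse (GR) and its Halpern [6] modification in 2-uniformly convex and uniformly smooth spaces. Our hypothesis, Condition B below, is weaker than Condition A. The stepsize is constant and satisfies
$$\lambda(c_1+c_2)<\ell(\theta)\,\alpha,\qquad \ell(\theta)=\frac{\theta(3-\theta)}2,\qquad 1<\theta\le2. \tag{1}$$
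Under (LC), the bounds compare as follows.

| Method | Setting | Programs per iteration | Stepsize bound |
|---|---|---|---|
| (PM) [7] | EP, Banach | 2 | $0.414\,\alpha/L$ |
| (GR), $\theta=\varphi$ [20, 21] | VI, Bregman; EP, Hilbert | 1 | $0.809\,\alpha/L$ |
| (GR), $\theta=2$ [1] | monotone VI, Euclidean | 1 | $1/L$ |
| This paper, $\theta=2$ | EP, Banach | 1 | $\alpha/L$ |
| This paper, $\theta=\varphi$ | EP, Banach | 1 | $\frac{\sqrt5}{2}\alpha/L\approx1.118\,\alpha/L$ |
| This paper, $\theta=3/2$ | EP, Banach | 1 | $\frac98\,\alpha/L$ |

The anchored method converges strongly throughout the range (1) (Theorem 3.1). This answers the question in [7] by means of a cheaper method. To our knowledge, the range is new for $1<\theta<2$ even for Euclidean monotone VIs. Under Condition B, the constant $\ell(\theta)$ cannot be increased for any $\theta\in(1,2]$ (Theorem 5.1). Under Condition A, we prove sharpness only for (GR) with $\theta=2$ (Theorem 5.2). Stepsizes of different schemes do not directly measure speed, so Remark 3.2 also compares the progress per program.

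Sect. 2 contains the preliminaries. Sects. 3 and 4 treat the algorithms with and without prior constants. Sect. 5 gives the examples proving sharpness, and Sect. 6 concludes.

## 2 Preliminaries

Throughout, $E$ is 2-uniformly convex and uniformly smooth, hence reflexive. The normalized duality mapping $J:E\to E^*$ is the derivative of $\frac12\|\cdot\|^2$. It is a norm-preserving bijection and is uniformly continuous on bounded sets [3]. The Lyapunov functional
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$$
satisfies
$$\phi(u,x)-\phi(y,x)=\phi(u,y)-2\langle u-y,Jx-Jy\rangle, \tag{2}$$
$$\phi(x,y)+\phi(y,x)=2\langle x-y,Jx-Jy\rangle. \tag{3}$$

**Lemma 2.1** [22] *There is $\alpha>0$ such that $\alpha\|x-y\|^2\le\phi(x,y)$ for all $x,y\in E$.*

We fix such an $\alpha$, with $\alpha=1$ in Hilbert spaces. By (3), $\alpha\|x-y\|\le\|Jx-Jy\|$.

For $\lambda>0$, $x\in E$ and a convex lower semicontinuous $g:C\to\mathbb R$, put
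$$\operatorname{prox}^\phi_{\lambda g}(x)=\arg\min\{\lambda g(y)+\tfrac12\phi(y,x):y\in C\}.$$
The objective is coercive, strictly convex and weakly lower semicontinuous, so this point is well defined.

**Lemma 2.2** *A point $w\in C$ equals $\operatorname{prox}^\phi_{\lambda g}(x)$ if and only if*
$$\langle u-w,Jx-Jw\rangle\le\lambda(g(u)-g(w))\quad\forall u\in C.$$

**Proof** The convex function $\frac12\phi(\cdot,x)$ has derivative $Jw-Jx$ at $w$, which gives sufficiency. For necessity, compare the objective at $w$ and at $w+s(u-w)$, use the convexity of $g$, divide by $s$ and let $s\downarrow0$. $\square$

The hypotheses of [7] are the following.

**Condition A.**

- (A0) $\operatorname{int}C\ne\emptyset$, or each $f(x,\cdot)$ is continuous at some point of $C$.
- (A1) $f$ is pseudomonotone: $f(x,y)\ge0$ implies $f(y,x)\le0$.
- (A2) (LC) holds.
- (A3) Each $f(\cdot,y)$ is weakly sequentially upper semicontinuous.
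- (A4) Each $f(x,\cdot)$ is convex and subdifferentiable on $C$.
- (A5) $EP(f,C)\ne\emptyset$.

We use instead:

**Condition B.**

- (B1) $EP(f,C)\neq\emptyset$, and $f(y,x^*)\le0$ for all $y\in C$ and $x^*\in EP(f,C)$.
- (B2) (MLC) holds with some $c_1,c_2>0$.
- (B3) If $y_k\in C$, $y_k\rightharpoonup y$ and $\liminf_k f(y_k,u)\ge0$ for all $u\in C$, then $y\in EP(f,C)$.
- (B4) Each $f(x,\cdot)$ is convex and lower semicontinuous.

**Remark 2.1** Condition A implies Condition B with $c_1+c_2=L$. Hypotheses of type (B3) appear in [12]. By (B3), $EP(f,C)$ is weakly sequentially closed, so $\phi(\cdot,x_0)$ attains its minimum on this set for every $x_0\in E$.

## 3 Golden-ratio-type algorithm with prior constants

In this section the constants in (1) are known. We write
$$\gamma=\frac1\theta,\qquad\beta=1-\gamma,\qquad\kappa=\frac{\gamma^2}{\beta},\qquad \ell=\ell(\theta),$$
and note that $2\beta\ell=(\theta-1)(3-\theta)\le1$.

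**Algorithm 3.1** [Golden-ratio-type algorithm with prior constants]

**Initialization:** Take $x_0\in E$, $y_0\in C$, numbers $\theta$ and $\lambda>0$ satisfying (1), and $\{a_n\}\subset[0,1)$ with $a_n\to0$.

**Iterative Steps:** For $n\ge0$:

**Step 1.** Compute $y_{n+1}=\operatorname{prox}^\phi_{\lambda f(y_n,\cdot)}(x_n)$.

**Step 2.** Define $z_{n+1}$ and $x_{n+1}$ by
$$Jz_{n+1}=\gamma Jx_n+\beta Jy_{n+1},\qquad Jx_{n+1}=a_{n+1}Jx_0+(1-a_{n+1})Jz_{n+1}.$$

**Remark 3.1** Step 1 depends on $x_n$ only through $Jx_n$, so $J^{-1}$ need not be evaluated. The choice $a_n\equiv0$ gives (GR).

The next five lemmas assume Condition B. For use in Sect. 4, they allow the stepsize to change during the run and do not presuppose (1). We call $y_n$ a *$\lambda$-iterate* if it was computed with stepsize $\lambda$. For $n\ge1$, put
$$d_n=y_n-y_{n-1},\qquad v_n=Jx_{n-1}-Jy_n,\qquad r_n=a_n(Jx_0-Jz_n),$$
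$$\delta_n=f(y_{n-1},y_{n+1})-f(y_{n-1},y_n)-f(y_n,y_{n+1}),$$
$$A_n=\theta\,\phi(y_n,y_{n-1})+\theta(2-\theta)\,\phi(y_{n-1},y_n),\qquad B_n=\sum_{k=1}^n\gamma^{n-k}A_k,$$
$$\rho_n=1+\max\{\|x_0\|,\|y_0\|,\dots,\|y_n\|\}.$$
Lemma 2.1 and Step 2 give
$$A_n\ge2\ell\alpha\|d_n\|^2,\qquad \|x_n\|,\|z_n\|\le\rho_n,\qquad\|r_n\|\le2a_n\rho_n. \tag{4}$$
Since $Jz_n=Jy_n+\gamma v_n$ and $Jx_n=Jz_n+r_n$, we have
$$v_{n+1}-\gamma v_n=Jy_n-Jy_{n+1}+r_n. \tag{5}$$
Finally, using (2), define
$$W_n(u)=\phi(u,z_n)-\phi(y_n,z_n)=\phi(u,y_n)-2\gamma\langle u-y_n,v_n\rangle. \tag{6}$$

**Lemma 3.1** *Let $n\ge1$ and $u\in C$.*

(a) *If $y_n$ is a $\lambda$-iterate and $0<s\le1$, then*
$$\langle u-y_n,v_n\rangle\le\lambda\Big(f(y_n,u)+\frac{c_1}s\|d_n\|^2+c_2s\|u-y_n\|^2\Big).$$

(b) *If $y_n$ and $y_{n+1}$ are $\lambda$-iterates, then*
$$\begin{aligned}W_{n+1}(u)\le{}&(1-a_n)W_n(u)+a_n\big(\phi(u,x_0)-\phi(y_n,x_0)\big)+2\beta\lambda f(y_n,u)\\&+\kappa(2\lambda\delta_n-A_{n+1})+\frac{2\gamma}\beta\langle d_{n+1},r_n\rangle.\end{aligned}$$

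**Proof** Lemma 2.2 gives
$$\langle w-y_n,v_n\rangle\le\lambda\big(f(y_{n-1},w)-f(y_{n-1},y_n)\big)\quad\forall w\in C. \tag{7}$$

(a) Take $w=y_n+s(u-y_n)$. Apply (MLC) to $(y_{n-1},y_n,w)$, use $f(y_n,w)\le sf(y_n,u)$, and divide by $s$.

(b) Add (7) with $w=y_{n+1}$ to the same inequality at index $n+1$ with $w=u$:
$$\langle u-y_{n+1},v_{n+1}\rangle+\langle d_{n+1},v_n\rangle\le\lambda f(y_n,u)+\lambda\delta_n. \tag{8}$$
The special case $u=y_n$ is
$$\langle d_{n+1},v_n-v_{n+1}\rangle\le\lambda\delta_n. \tag{9}$$
Put $t=(1-2\beta)/\beta$, which is nonnegative because $\theta\le2$. Direct computation shows that
$$\beta+t=\gamma(1+t)=\kappa,\qquad 1+t=\kappa\theta=\gamma/\beta,\qquad t=\kappa\theta(2-\theta).$$
Multiply (8) by $2\beta$ and (9) by $2t$, and add. Comparing the coefficients of $v_n$ and $v_{n+1}$, we can write the result as
$$\begin{aligned}&2\langle u-y_{n+1}-td_{n+1},\,v_{n+1}-\gamma v_n\rangle-2\gamma\langle u-y_{n+1},v_{n+1}\rangle+2\gamma\langle u-y_n,v_n\rangle\\&\qquad\le2\beta\lambda f(y_n,u)+2\kappa\lambda\delta_n.\end{aligned} \tag{10}$$
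By (2) and (3),
$$2\langle u-y_{n+1}-td_{n+1},Jy_n-Jy_{n+1}\rangle=\phi(u,y_{n+1})-\phi(u,y_n)+\kappa A_{n+1}.$$
Hence, by (5) and (6), the left-hand side of (10) equals
$$W_{n+1}(u)-W_n(u)+\kappa A_{n+1}+2\langle u-y_n,r_n\rangle-\frac{2\gamma}\beta\langle d_{n+1},r_n\rangle.$$
Applying (2) with $x=z_n$ and with $x=x_0$ gives
$$2\langle u-y_n,r_n\rangle=a_n\big(W_n(u)-\phi(u,x_0)+\phi(y_n,x_0)\big),$$
and (b) follows. $\square$

Fix a minimizer $p$ of $\phi(\cdot,x_0)$ on $EP(f,C)$ and put $D=\phi(p,x_0)$. Fix also $\mu\in(0,1)$ and let $\epsilon=\kappa(1-\mu)/2$. Given numbers $G_k\in[0,A_k]$, define
$$U_k=W_k(p)+\kappa G_k+\epsilon B_k$$
and consider the inequality
$$2\lambda\delta_n\le G_n-G_{n+1}+\mu A_{n+1}. \tag{11}$$

**Lemma 3.2** *There are $n_0$ and $K_0$, depending only on $\theta,\mu,\alpha$ and $\{a_n\}$, with the following property. If $n\ge n_0$, the points $y_n,y_{n+1}$ are $\lambda$-iterates, and (11) holds, then*
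$$U_{n+1}\le(1-a_n)U_n+a_n\big(D-\phi(y_n,x_0)\big)+K_0a_n^2\rho_n^2-\frac{\epsilon\beta}2B_n. \tag{12}$$

**Proof** By (4) and Young's inequality, there is such a $K_0$ with
$$\frac{2\gamma}\beta\langle d_{n+1},r_n\rangle\le\epsilon A_{n+1}+K_0a_n^2\rho_n^2 .$$
Insert this, (11) and $f(y_n,p)\le0$ into Lemma 3.1(b). Since $B_{n+1}=\gamma B_n+A_{n+1}$ and $G_n\le B_n$, we obtain
$$U_{n+1}\le(1-a_n)U_n+a_n\big(D-\phi(y_n,x_0)\big)+K_0a_n^2\rho_n^2-\big(\epsilon\beta-(\epsilon+\kappa)a_n\big)B_n.$$
Choose $n_0$ so that $(\epsilon+\kappa)a_n\le\epsilon\beta/2$ for $n\ge n_0$. $\square$

**Lemma 3.3** *Suppose that $\lambda(c_1+c_2)\le\mu\ell\alpha$. Put $G_k=2\lambda c_1\|d_k\|^2$ and $V_k(u)=W_k(u)+\kappa G_k$.*

(a) *We have $G_k\in[0,A_k]$, and (11) holds for all $n\ge1$.*

(b) *If $y_n$ is a $\lambda$-iterate and $u\in C$, then $V_n(u)\ge(1-\mu)\phi(u,y_n)-2\gamma\lambda f(y_n,u)$.*

(c) *There are $n_1$ and $K_1$, independent of $\lambda$, such that $\rho_N\le K_1\rho_m$ whenever $N\ge m\ge n_1$ and $y_m,\dots,y_N$ are $\lambda$-iterates.*

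**Proof** (a) By (4), $G_k\le2\lambda(c_1+c_2)\|d_k\|^2\le\mu A_k$. By (MLC),
$$2\lambda\delta_n\le G_n-G_{n+1}+2\lambda(c_1+c_2)\|d_{n+1}\|^2,$$
which gives (11).

(b) Lemma 3.1(a) with $s=\beta/\gamma=\theta-1$ yields
$$2\gamma\langle u-y_n,v_n\rangle\le2\gamma\lambda f(y_n,u)+\kappa G_n+2\beta\lambda c_2\|u-y_n\|^2.$$
Since $2\beta\lambda c_2\le2\beta\ell\mu\alpha\le\mu\alpha$, the claim follows from (6) and Lemma 2.1.

(c) Here $K$ denotes constants independent of $\lambda$, $m$ and $N$. For $m\le n\le N$, put $M_n=\max\{\rho_m^2,U_m,\dots,U_n\}$. We have $U_m\le\phi(p,z_m)+(\kappa+\epsilon)B_m$, so $M_m\le K\rho_m^2$.

By (b) and (B1), $U_n\ge(1-\mu)\alpha\|p-y_n\|^2$, so $\rho_n^2\le KM_n$. Choose $n_1\ge n_0$ such that $K_0Ka_n\le\frac12$ for $n\ge n_1$. For $m\le n<N$, inequality (12) gives
$$U_{n+1}\le(1-a_n/2)M_n+a_nD\le\max\{M_n,2D\}.$$
Thus $M_N\le\max\{M_m,2D\}\le K\rho_m^2$, which proves (c). $\square$

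**Lemma 3.4** *Suppose that $\{y_n\}$ is bounded and that the stepsize is eventually constant. If $n_k\to\infty$ and $B_{n_k}\to0$, then $v_{n_k}\to0$ and every weak cluster point of $\{y_{n_k}\}$ lies in $EP(f,C)$.*

**Proof** By (4), $\{v_n\}$ is bounded, $r_n\to0$, and $d_{n_k-j}\to0$ for each fixed $j\ge0$. Iterating (5) gives
$$v_n=\gamma^mv_{n-m}+\sum_{j=0}^{m-1}\gamma^j\big(Jy_{n-j-1}-Jy_{n-j}+r_{n-j-1}\big).$$
Since $J$ is uniformly continuous on bounded sets, $\limsup_k\|v_{n_k}\|\le\gamma^m\sup_n\|v_n\|$ for every $m$. Hence $v_{n_k}\to0$.

Lemma 3.1(a) now gives $\liminf_kf(y_{n_k},u)\ge-c_2s\sup_n\|u-y_n\|^2$ for all $u\in C$ and $s\in(0,1]$. Let $s\downarrow0$ and apply (B3). $\square$

**Lemma 3.5** *Suppose that $\{y_n\}$ is bounded and $\sum a_n=\infty$. Suppose also that, for all large $n$, the stepsize equals $\lambda$ and (11) holds. Then $x_n\to p$ and $y_n\to p$.*

**Proof** The sequence $\{U_n\}$ is bounded, and (12) holds for large $n$. Fix $\eta>0$. We claim that there is $\eta'>0$ such that, for all large $n$,
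$$B_n\le\eta'\ \Longrightarrow\ \phi(y_n,x_0)\ge D-\eta\ \text{ and }\ U_n\ge\phi(p,y_n)-\eta. \tag{13}$$
Otherwise one of the two conclusions fails along a weakly convergent subsequence $\{y_{n_k}\}$ with $B_{n_k}\to0$. By Lemma 3.4, its limit is a solution, so $\liminf_k\phi(y_{n_k},x_0)\ge D$ by weak lower semicontinuity. The same lemma and (6) give $U_{n_k}\ge\phi(p,y_{n_k})-o(1)$. This contradiction proves (13).

If $n$ is large and $B_n>\eta'$, the last term of (12) dominates all terms containing $a_n$. In particular,
$$B_n>\eta'\ \Longrightarrow\ U_{n+1}\le U_n-\epsilon\beta\eta'/4. \tag{14}$$
Using this domination when $B_n>\eta'$, and (13) otherwise, we get
$$U_{n+1}\le(1-a_n)U_n+2\eta a_n$$
for all large $n$. Since $\sum a_n=\infty$, it follows that $\limsup U_n\le2\eta$.

Suppose that $U_n<-\eta$ at an index beyond which (13) and (14) hold. Then $B_n>\eta'$ by (13), so $U_{n+1}\le U_n-\epsilon\beta\eta'/4<-\eta$. Repeating this argument gives $U_n\to-\infty$, which is impossible. Hence $\liminf U_n\ge-\eta$.

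As $\eta$ was arbitrary, $U_n\to0$. Now (12) gives $B_n\to0$, and (13) gives $\phi(p,y_n)\to0$. Thus $y_n\to p$. Finally, $\alpha\|x_{n-1}-y_n\|\le\|v_n\|\to0$ by Lemma 3.4. $\square$

We can now prove the main result.

**Theorem 3.1** *Assume Condition B, and let*
$$1<\theta\le2,\qquad0<\lambda<\frac{\theta(3-\theta)}2\cdot\frac{\alpha}{c_1+c_2},\qquad a_n\to0,\qquad\sum_na_n=\infty.$$
*Then the sequences $\{x_n\}$ and $\{y_n\}$ of Algorithm 3.1 converge strongly to the unique minimizer of $\phi(\cdot,x_0)$ on $EP(f,C)$. In particular, this holds under Condition A, with $L$ in place of $c_1+c_2$.*

**Proof** Take $\mu=\lambda(c_1+c_2)/(\ell\alpha)<1$. By Lemma 3.3, (11) holds and $\{y_n\}$ is bounded. Lemma 3.5 gives convergence to $p$. Since $p$ was an arbitrary minimizer, it is the only one. $\square$

The same range is admissible without the anchor.

**Theorem 3.2** *Assume Condition B and (1), and let $a_n\equiv0$.*

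(a) *The sequence $\{y_n\}$ is bounded, $\sum\|y_{n+1}-y_n\|^2<\infty$, $\|x_n-y_{n+1}\|\to0$, and every weak cluster point of $\{y_n\}$ solves (EP).*

(b) *If $J$ is weakly sequentially continuous, or if the solution is unique, then $\{x_n\}$ and $\{y_n\}$ converge weakly to a solution.*

(c) *If $f$ is monotone, that is, $f(x,y)+f(y,x)\le0$ on $C\times C$, then for all $u\in C$ and $N\ge1$,*
$$f(u,\bar y_N)\le\frac{V_1(u)}{2\lambda(\beta(N-1)+\gamma)},\qquad\text{where }\ \bar y_N=\frac{\beta(y_1+\dots+y_{N-1})+\gamma y_N}{\beta(N-1)+\gamma}.$$

**Proof** With $\mu$ as in the preceding proof, Lemmas 3.1(b) and 3.3(a) give
$$V_{n+1}(u)\le V_n(u)+2\beta\lambda f(y_n,u)-\kappa(1-\mu)A_{n+1}. \tag{15}$$

(a) For $u\in EP(f,C)$, the sequence $V_n(u)$ is nonincreasing, and $V_n(u)\ge(1-\mu)\phi(u,y_n)$. Hence $\{y_n\}$ is bounded and $\sum A_n<\infty$, so $B_n\to0$. The assertions follow from (4) and Lemma 3.4.

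(b) The case of a unique solution follows from (a). In general, $v_n\to0$ and $G_n\to0$, so $\phi(u,y_n)$ converges for every solution $u$. If $u,u'$ are weak cluster points, then $\langle u-u',Jy_n\rangle$ therefore converges. Weak sequential continuity of $J$ gives $\langle u-u',Ju-Ju'\rangle=0$, so $u=u'$.

(c) Sum (15) over $1\le n<N$, and use $V_N(u)\ge-2\gamma\lambda f(y_N,u)$ and monotonicity. This gives
$$2\lambda\Big(\beta\sum_{n=1}^{N-1}f(u,y_n)+\gamma f(u,y_N)\Big)\le V_1(u).$$
Convexity of $f(u,\cdot)$ completes the proof. $\square$

**Remark 3.2** By (c), the effective step per program is $\beta\lambda$. Under (LC), its supremum $(\theta-1)(3-\theta)\alpha/(2L)$ is largest at $\theta=2$, where it equals $\alpha/(2L)$. For (PM) with the stepsizes of [7], the corresponding quantity is $\lambda/2<(\sqrt2-1)\alpha/(2L)$. The gain per program is thus a factor $1+\sqrt2$.

**Remark 3.3** The last step of the proof of [7, Theorem 3.1] uses the convergence of $\phi(x_n,x^*)$, whereas the preceding estimates concern $\phi(x^*,x_n)$. Since $\phi$ need not be symmetric, we do not use that step, which explains the extra hypothesis in Theorem 3.2(b). Theorem 3.1 above needs no such hypothesis.

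**Remark 3.4** Inequality (8) is the usual starting point for golden ratio methods [14, 21]. For $\theta<2$, the larger range comes from adding (9) with the weight $t$ that makes (10) telescope exactly. This weight was suggested by a frequency-domain computation in the spirit of [13]. Lemma 3.3(b) adapts the lower energy estimate of Malitsky and Tam [15].

## 4 Golden-ratio-type algorithm without prior constants

We next remove $c_1$, $c_2$ and $\alpha$ from the input. As in [7, 9], the stepsize is updated from the computable quantity $\delta_n$. There is no linesearch, and no iterate is discarded.

**Algorithm 4.1** [Golden-ratio-type algorithm with an explicit stepsize rule]

**Initialization:** Take $x_0\in E$, $y_0\in C$, $\theta\in(1,2]$, $\lambda_0>0$ and $\mu,\sigma\in(0,1)$. Take $\{a_n\}\subset[0,1)$ with $a_n\to0$ and $\sum a_n=\infty$. Set $m=1$.

**Iterative Steps:** For $n\ge0$:

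**Step 1.** Compute $y_{n+1}$, $z_{n+1}$ and $x_{n+1}$ as in Algorithm 3.1, with stepsize $\lambda_n$.

**Step 2.** If $n=0$, or if
$$4\lambda_n\delta_n\le\mu(A_n+A_{n+1})\quad\text{and}\quad\rho_{n+1}\le m\rho_m, \tag{16}$$
set $\lambda_{n+1}=\lambda_n$. Otherwise set $\lambda_{n+1}=\sigma\lambda_n$ and $m=n+2$.

Thus $y_m$ is always the first point computed with the current stepsize.

**Theorem 4.1** *Under Condition B, Algorithm 4.1 reduces its stepsize only finitely often, and $\{x_n\}$ and $\{y_n\}$ converge strongly to the minimizer of $\phi(\cdot,x_0)$ on $EP(f,C)$.*

**Proof** Put $c=\max\{c_1,c_2\}$. If there were infinitely many reductions, then $\lambda_n\to0$ and $m\to\infty$. Some reduction would therefore occur at an iteration with
$$2c\lambda_n\le\mu\ell\alpha\qquad\text{and}\qquad m\ge\max\{n_1,K_1\}.$$
At this iteration, (MLC) and (4) give
$$4\lambda_n\delta_n\le\frac{2c\lambda_n}{\ell\alpha}(A_n+A_{n+1})\le\mu(A_n+A_{n+1}).$$
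Moreover, $y_m,\dots,y_{n+1}$ are $\lambda_n$-iterates, so Lemma 3.3(c) gives $\rho_{n+1}\le K_1\rho_m\le m\rho_m$. Thus (16) holds, a contradiction.

Consequently, $\lambda_n$ and $m$ are eventually constant, and (16) holds for all large $n$. Its second inequality shows that $\{y_n\}$ is bounded. Its first inequality is (11) with $G_n=\mu A_n/2$. Lemma 3.5 completes the proof. $\square$

**Remark 4.1** If $C$ is bounded, the second test in (16) can be omitted. The proof then also gives $\lambda_n\ge\min\{\lambda_0,\sigma\mu\ell\alpha/(2c)\}$.

## 5 Illustrations of sharpness

In this section we construct periodic orbits outside the range (1). Cycles on roots of unity were used for the heavy-ball method by Goujaud, Taylor and Dieuleveut [5]. Here a fast oscillation is coupled with a slow rotation of large radius. We regard $\mathbb C$ as the Euclidean plane, with $\langle w,w'\rangle=\operatorname{Re}(\bar ww')$.

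**Theorem 5.1** *Let $1<\theta\le2$ and $\ell'>\ell(\theta)$. In Euclidean $\mathbb R^3$ there exist a polytope $C$, a continuous bifunction satisfying Condition B and (LC), a stepsize $\lambda<\ell'/L$, points $x_0,y_0\in C$, and $\bar a>0$ with the following property. For every $\{a_n\}\subset[0,\bar a]$, Steps 1 and 2 of Algorithm 3.1 generate a nonconstant periodic sequence $\{y_n\}$.*

*Hence $\ell(\theta)$ cannot be replaced by a larger constant in Theorem 3.1 or Theorem 3.2.*

**Proof** *The parameters.* We have
$$\frac2\ell=\frac{4\gamma^2}{3\gamma-1}=1+\gamma+\frac{\beta^2}{3\gamma-1}.$$
We may therefore fix $\lambda$ with $\ell<\lambda<\min\{\ell',2/(1+\gamma)\}$. Put
$$b=\frac2{\lambda(1+\gamma)}-1>0.$$
The inequality $\lambda>\ell$ says that $(1+\gamma)b<\beta^2/(3\gamma-1)$, or equivalently that $2b(3\gamma-1)/(\lambda\beta^2)<1+b$. By continuity, there is $\tau>2b$ such that
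$$1-b+\tau\Big(1-\frac{3\gamma-1}{\lambda\beta^2}\Big)>0. \tag{17}$$
For a large even integer $N$, put
$$\omega=\frac{2\pi}N,\qquad\zeta=e^{i\omega},\qquad R=\sqrt{\frac\tau{1-\cos\omega}},\qquad\nu=-\zeta\Big(1+\frac{\zeta-1}{\lambda(\zeta-\gamma)}\Big).$$
As $N\to\infty$, we have $R\to\infty$, $\nu\to-1$ and
$$R^2(1+\operatorname{Re}\nu)=\tau\Big(1-\frac{\gamma(1+2\cos\omega)-1}{\lambda|\zeta-\gamma|^2}\Big)\to\tau\Big(1-\frac{3\gamma-1}{\lambda\beta^2}\Big).$$
Let $g_0=-R^2\operatorname{Re}\nu-1$ and $L=\max\{|\nu|,1\}+2/R+1/R^2$. By (17), we can fix $N$ and a number $g$ such that
$$0<g_0<g<R^2-b,\qquad\lambda L<\ell'.$$

*The problem.* In $\mathbb C\times\mathbb R$, let $C$ be the convex hull of the points $P_n=(R\zeta^n,(-1)^n)$, $n\in\mathbb Z$. The origin is interior to $C$. Let $j$ be the Minkowski functional of $C$, and define
$$F(w,t)=\Big(\Big(\nu+\frac{1-t^2}{R^2}\Big)w,\ t\Big),\qquad f(X,Y)=\langle Y-X,FX\rangle+g\,j(Y)-g\,j(X).$$
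On $C$ we have $|w|\le R$ and $|t|\le1$, so $F$ is $L$-Lipschitz there. Thus (LC) holds, and (B3) and (B4) follow from continuity and convexity.

For $X=(w,t)\in C$, we have $|w|/R\le j(X)\le1$. Therefore
$$\langle X,FX\rangle=-g_0\frac{|w|^2}{R^2}+t^2\Big(1-\frac{|w|^2}{R^2}\Big)\ge-g_0\,j(X).$$
It follows that $f(X,0)\le-(g-g_0)j(X)<0$ for $X\ne0$, while $f(0,Y)=g\,j(Y)\ge0$. Hence $EP(f,C)=\{0\}$ and (B1) holds.

*The orbit.* Put $Q_n=(R\zeta^n,-b(-1)^n)$. For $k\not\equiv0\pmod N$,
$$\langle P_n-P_{n+k},Q_n\rangle=R^2(1-\cos k\omega)-b\big(1-(-1)^k\big)\ge\tau-2b>0.$$
In particular, $j(P_n)=1$. Also $\langle P_n,Q_n\rangle=R^2-b>g$.

By periodicity, there is $\eta>0$ such that all these strict inequalities persist when $Q_n$ is replaced by any $Q$ with $\|Q-Q_n\|\le\eta$. For such $Q$ and all $Y\in C$,
$$\langle Y-P_n,Q\rangle\le(j(Y)-1)\langle P_n,Q\rangle\le g\,j(Y)-g\,j(P_n). \tag{18}$$
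Define
$$X_n=\beta\sum_{k\ge0}\gamma^kP_{n-k}=\Big(\frac{\beta R\zeta^{n+1}}{\zeta-\gamma},\ \frac{\beta(-1)^n}{1+\gamma}\Big)\in C.$$
Then $X_{n+1}=\gamma X_n+\beta P_{n+1}$, and the definitions of $\nu$ and $b$ give
$$X_n-P_{n+1}=\lambda(FP_n+Q_{n+1}).$$
By (18) and Lemma 2.2,
$$\|x-X_n\|\le\lambda\eta\ \Longrightarrow\ \operatorname{prox}^\phi_{\lambda f(P_n,\cdot)}(x)=P_{n+1}.$$
Take $x_0=X_0$, $y_0=P_0$, and $\bar a\in(0,1)$ with $\bar a\operatorname{diam}C\le\beta\lambda\eta$. All iterates lie in $C$. If $y_n=P_n$ and $\|x_n-X_n\|\le\lambda\eta$, then $y_{n+1}=P_{n+1}$ and
$$\|x_{n+1}-X_{n+1}\|\le\gamma\lambda\eta+\bar a\operatorname{diam}C\le\lambda\eta.$$
By induction, $y_n=P_n$ for all $n$. $\square$

The preceding example uses the generality of (B1). For $\theta\ge2$, a change of norm produces monotone examples.

**Theorem 5.2** *Suppose that $\theta=2$ and $\ell'>1$, or that $\theta>2$ and $\ell'>0$. There exist a five-dimensional 2-uniformly convex and uniformly smooth space, a monotone problem satisfying Condition A, and a stepsize $\lambda<\ell'\alpha/L$ for which (GR) has a nonconstant periodic orbit.*

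**Proof** Fix $\lambda\in(1,\ell')$ if $\theta=2$, and $\lambda\in(0,\ell')$ if $\theta>2$. Put $s=1$ in the first case and $s=0$ in the second. For a large multiple $N$ of $4$, let $\omega=2\pi/N$, $\zeta=e^{i\omega}$ and $R=\sqrt{40/\omega}$. In $H=\mathbb C^2$, define
$$P_n=(s\,i^n,R\zeta^n),\qquad Q_n=\big(s\,q(i)i^n,\ Rq(\zeta)\zeta^n\big),\qquad\text{where }\ q(\xi)=\frac{i\lambda(\xi-\gamma)}{\xi(\xi-1)}.$$
Summing a geometric series in each coordinate gives
$$\beta\sum_{k\ge0}\gamma^kQ_{n-k}-Q_{n+1}=-i\lambda P_n. \tag{19}$$

*A convexity inequality.* Put $\Delta_n=Q_n-P_n$. We claim that, for large $N$,
$$\langle P_n-P_{n+k},\Delta_n\rangle>0\qquad(1\le k\le N-1). \tag{20}$$
With $\psi=\arg(q(\zeta)-1)$, the left-hand side equals $sS_k+T_k$, where
$$S_k=\operatorname{Re}\big[(q(i)-1)(1-i^{-k})\big],\qquad T_k=2R^2|q(\zeta)-1|\sin\frac{k\omega}2\,\sin\Big(\frac{k\omega}2-\psi\Big).$$
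Since $q(\zeta)=\lambda\beta/\omega+i\lambda(3\gamma-1)/2+O(\omega)$, we have
$$\omega|q(\zeta)-1|\to\lambda\beta,\qquad\frac\psi\omega\to\frac{3\gamma-1}{2\beta}.$$
If $\theta>2$, the last limit lies in $(-\frac12,\frac12)$. Then all $T_k$ are positive for large $N$, and (20) follows.

If $\theta=2$, the limit equals $\frac12$ and $q(i)=\lambda(3-i)/4$. Thus $S_1=\lambda-1>0$ and $T_1\to0$. For $2\le k\le N-1$ and large $N$, both angles in $T_k$ lie in $[\omega/3,\pi-\omega/3]$, so
$$T_k\ge2R^2|q(\zeta)-1|\sin^2(\omega/3)\to40\lambda/9.$$
Since $S_k\ge-2(\lambda+1)>-4\lambda$, inequality (20) holds in this case too. Fix such an $N$.

*The norm.* The number $e_0=\langle P_n,\Delta_n\rangle$ does not depend on $n$. For large $M$, put $Y_n=(M-e_0,P_n)\in E=\mathbb R\times H$, and define $\Lambda:E\to\mathbb R^N$ by
$$\Lambda(t,x)=M^{-1/2}\big(t+\langle x,\Delta_k\rangle\big)_{k=0}^{N-1}.$$
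For $0\le n<N$, the $n$th coordinate of $\Lambda Y_n$ is $\sqrt M$. By (20), there is $\eta\in(0,1)$ such that all its other coordinates lie in $(0,(1-\eta)\sqrt M)$.

Let $|\cdot|_\eta$ be the norm on $\mathbb R^N$ whose unit ball is the sum of $(1-\eta)[-1,1]^N$ and the Euclidean ball of radius $\eta$. This norm is smooth, is dominated by the Euclidean norm, and coincides with the $n$th coordinate near $\Lambda Y_n$. Writing $|\cdot|$ for the Euclidean norm of $E$, set
$$\|Y\|^2=|Y|^2+|\Lambda Y|_\eta^2.$$
This squared norm is continuously differentiable and strongly convex, so $E$ is uniformly smooth and 2-uniformly convex. Moreover,
$$\phi(X,Y)\ge|X-Y|^2\qquad\text{and}\qquad|Y|^2\le\|Y\|^2\le(1+K/M)|Y|^2,$$
with $K$ independent of $M$ and $\eta$. We may take $\alpha=(1+K/M)^{-1}$, and then $\lambda<\ell'\alpha$ for large $M$. Differentiation gives
$$JY_n=Y_n+(1,\Delta_n)=(M-e_0+1,Q_n).$$

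*The problem and the orbit.* On $C=\{M-e_0\}\times H$, define
$$f\big((t,x),(t,y)\big)=\langle y-x,-ix\rangle.$$
This bifunction is monotone and satisfies Condition A with $L=1$. The only solution is $(M-e_0,0)$.

Put $y_n=Y_n$ and $Jx_n=\beta\sum_{k\ge0}\gamma^kJY_{n-k}$. The averaging relation in (GR) holds by construction. By (19), $Jx_n-JY_{n+1}=(0,-i\lambda P_n)$, so the proximal relation follows from Lemma 2.2. $\square$

**Remark 5.1** For $1<\theta<2$, we do not determine the best constant for (GR) under the narrower Condition A. It lies between $\ell(\theta)$ and $\theta\sqrt{(3-\theta)/(1+\theta)}$. Indeed, when $\lambda$ equals the latter number, $q(\xi)=1$ for the unit complex number $\xi$ with $\operatorname{Re}\xi=(\theta-1)/2$ and $\operatorname{Im}\xi>0$. Then $y_n=\xi^n$ is an orbit of (GR) for $Fx=-ix$ in the Euclidean plane. At $\theta=3/2$, the two bounds are $1.125$ and approximately $1.162$.

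## 6 Conclusions and open problems

Under Condition B in a 2-uniformly convex and uniformly smooth Banach space, one convex program per iteration suffices for strong convergence. Every constant stepsize with $\lambda(c_1+c_2)<\theta(3-\theta)\alpha/2$ is admissible, and in this class the constant is the best possible for each $\theta\in(1,2]$. An explicit rule gives strong convergence when the constants are unknown.

Three questions remain open: the case of equality in (1), the gap in Remark 5.1 for pseudomonotone problems, and stepsizes that vary freely in an interval, which [7] permits for (PM).

## References

1. Alacaoglu, A., Böhm, A., Malitsky, Y.: Beyond the golden ratio for variational inequality algorithms. J. Mach. Learn. Res. **24** (2023). arXiv:2212.13955
2. Blum, E., Oettli, W.: From optimization and variational inequalities to equilibrium problems. Math. Stud. **63**, 123–145 (1994)
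3. Cioranescu, I.: Geometry of Banach Spaces, Duality Mappings and Nonlinear Problems. Kluwer, Dordrecht (1990)
4. Flåm, S.D., Antipin, A.S.: Equilibrium programming using proximal-like algorithms. Math. Program. **78**, 29–41 (1997)
5. Goujaud, B., Taylor, A., Dieuleveut, A.: Provable non-accelerations of the heavy-ball method. arXiv:2307.11291 (2023)
6. Halpern, B.: Fixed points of nonexpanding maps. Bull. Am. Math. Soc. **73**, 957–961 (1967)
7. Hieu, D.V., Muu, L.D., Quy, P.K., Duong, H.N.: New extragradient methods for solving equilibrium problems in Banach spaces. Banach J. Math. Anal. **15** (2021)
8. Hieu, D.V., Strodiot, J.J.: Strong convergence theorems for equilibrium problems and fixed point problems in Banach spaces. J. Fixed Point Theory Appl. **20**, 131 (2018)
9. Hieu, D.V., Strodiot, J.J., Muu, L.D.: Modified golden ratio algorithms for solving equilibrium problems. arXiv:1907.04013 (2019)
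10. Hsieh, Y.-G., Iutzeler, F., Malick, J., Mertikopoulos, P.: On the convergence of single-call stochastic extra-gradient methods. Adv. Neural Inf. Process. Syst. **32** (2019)
11. Iusem, A.N., Mohebbi, V.: Extragradient methods for nonsmooth equilibrium problems in Banach spaces. Optimization (2018). doi:10.1080/02331934.2018.1462808
12. Khatibzadeh, H., Mohebbi, V.: Proximal point algorithm for infinite pseudomonotone bifunctions. Optimization **65**, 1629–1639 (2016)
13. Lessard, L., Recht, B., Packard, A.: Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim. **26**, 57–95 (2016)
14. Malitsky, Y.: Golden ratio algorithms for variational inequalities. Math. Program. **184**, 383–410 (2020)
15. Malitsky, Y., Tam, M.K.: A forward-backward splitting method for monotone inclusions without cocoercivity. SIAM J. Optim. **30**, 1451–1472 (2020)
16. Mastroeni, G.: On auxiliary principle for equilibrium problems. In: Equilibrium Problems and Variational Models, pp. 289–298. Kluwer, Boston (2003)
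17. Popov, L.D.: A modification of the Arrow–Hurwicz method for searching for saddle points. Mat. Zametki **28**, 777–784 (1980)
18. Quoc, T.D., Muu, L.D., Nguyen, V.H.: Extragradient algorithms extended to equilibrium problems. Optimization **57**, 749–776 (2008)
19. Shehu, Y.: The sharp step-size constant for one-call reflection splittings on monotone inclusions. arXiv:2609.18373 (2026)
20. Tam, M.K., Uteda, D.J.: Bregman-golden ratio algorithms for variational inequalities. J. Optim. Theory Appl. (2023). doi:10.1007/s10957-023-02320-2
21. Vinh, N.T.: Golden ratio algorithms for solving equilibrium problems in Hilbert spaces. arXiv:1804.01829 (2018)
22. Xu, H.K.: Inequalities in Banach spaces with applications. Nonlinear Anal. **16**, 1127–1138 (1991)
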